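\documentclass[conference,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\allowdisplaybreaks

\begin{document}

\title{The Sharp Trade-off Between Freshness and Resistance to\\ Oblivious Timestomping in Gossip with a Uniform Source}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a gossip network in which a source updates each of $n$ nodes at rate $1/n$, nodes keep the packet with the latest claimed timestamp, and an oblivious adversary forges timestamps at $f$ nodes of its choice. The links and their Poisson rates can be designed freely. We find, up to a factor $1+o(1)$, the smallest age that can be guaranteed under attack by a network whose attack-free ages are at most $\Delta$. For fixed $\eta>0$ and $fn^{\eta}\le\Delta\le2\sqrt{fn\ln n}$, the answer is $\min_{0<t\le\Delta}(t+fnh/t)$. Here $h=1$ for the average regular node. For the worst regular node, $h=\ln(n/\Delta)$ if all nodes must receive at the same total rate, and $h=\ln(n/\Delta)/\ln\ln n$ otherwise. In particular, one infected node forces age $(1-o(1))\sqrt{2n\ln n/\ln\ln n}$ on some regular node of every network, and we construct a network that attains this bound.
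\end{abstract}

\section{Introduction}

Nodes in a gossip network decide which packet to keep by comparing timestamps. When timestamps cannot be authenticated, a captured node can pass off an old packet as a new one, an attack known as \emph{timestomping}. The forged packet then travels over the same links as the genuine ones. This raises the question of how much freshness a network must give up in order to limit the damage.

Age of information in gossip networks has mostly been studied without an adversary; see the survey \cite{survey}. Yates \cite{yates1,yates2} derives recursive equations for the age of a set of nodes and obtains logarithmic age in the fully connected network, and \cite{clusters} treats rings and clustered networks. Reference \cite{fpp} identifies the age in an arbitrary network with a first-passage time, and \cite{hop} relates the degradation of a packet to the number of hops on the first-passage path.

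Kaswan and Ulukus \cite{source} introduce timestomping into this model. They show that one infected node raises the age of the fully connected network from order $\log n$ to order $n$, and they observe that connectivity helps the source and the adversary alike. In \cite{journal} they add the unidirectional ring. There a large fraction of the nodes keep age $O(\sqrt n)$, but the successor of the infected node again has age of order $n$. Thus, in both topologies, the worst regular node does no better in order than it would without gossip. These results do not say what other topologies can achieve.

In this paper, we keep the source, the acceptance rule and the oblivious adversary of \cite{source,journal}, allow $f$ infected nodes, and optimize over all Poisson gossip rates. For the range of attack-free ages given in (\ref{range}), we determine the best age under attack, including its leading constant (Theorem~\ref{main}). For one infected node and no constraint on the attack-free age, the best guarantee for the worst regular node is $(1+o(1))\sqrt{2n\ln n/\ln\ln n}$. Among networks whose nodes all receive at the same total rate, it is $(1+o(1))\sqrt{2n\ln n}$, attained by a slowed-down fully connected network.

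The lower bound has two parts. First, in a network that resists the attack, a node whose packets travel $h$ hops in time $t$ is exposed to at least about $nh/t$ other nodes. Second, the hop count cannot be small for all nodes at once, since short routes would then combine into much faster ones and expose too many nodes. The matching network gathers packets at a few collectors and returns them through a delay line that is just long enough to prevent this feedback.

We use the backward view of \cite{fpp}, together with the recursion for claimed timestamps in \cite{source}. We also compare first-passage percolation with a branching process, an idea due to Durrett \cite{fill}. The coupling through alive particles and the decomposition along an ancestral line follow Martinsson \cite{martinsson}. The estimates we need for this comparison are proved below.

\section{System Model and Backward Characterization}

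We measure time so that the rate $\lambda$ of \cite{source} equals $1$. The source sends a fresh packet to each of the $n$ nodes at rate $1/n$, and these packets are always accepted. A \emph{network} is a choice of rates $\lambda_{jk}\ge0$, $j\ne k$, with $\sum_k\lambda_{jk}\le1$. Node $j$ sends its single stored packet to node $k$ at rate $\lambda_{jk}$, and $k$ keeps the packet with the later claimed timestamp. All transmissions follow independent Poisson processes. We call a network \emph{balanced} if $\sum_j\lambda_{jk}$ is the same for all $k$.

The adversary knows the network and infects a set $F$ of $f\ge1$ nodes. The other nodes are \emph{regular}. As in \cite{source,journal}, each packet leaving an infected node is stamped with the current time with probability $p$, and with $0$ otherwise. Each gossip packet entering an infected node is stamped with $0$ with probability $q$, and with the current time otherwise. We show below that $p=q=1$ is the worst case in every network.

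Let $v_i(F)$ be the limiting expected true age of node $i$ when $p=q=1$, and let $v_i$ be its age without an adversary. We study
\begin{align}
V=\max_{|F|=f}\ \max_{i\notin F}v_i(F),\qquad
\bar V=\max_{|F|=f}\ \frac1{n-f}\sum_{i\notin F}v_i(F).
\end{align}
Write $b=\ln n$ and $s\wedge t=\min\{s,t\}$. Fix $\eta\in(0,\frac12)$, and let $f$ and $\Delta$ depend on $n$ subject to
\begin{align}\label{range}
fn^\eta\le\Delta\le2\sqrt{fnb}.
\end{align}
This implies $\Delta\le4n^{1-\eta}b$ and $f\le4n^{1-2\eta}b$. Define
\begin{align}
\Phi(h)=\min_{0<t\le\Delta}\Big(t+\frac{fnh}{t}\Big),\qquad \ell=\frac{\ln(n/\Delta)}{\ln\ln n}.
\end{align}
The minimum is attained at $t_h=\Delta\wedge\sqrt{fnh}$.

\begin{theorem}\label{main}
Assume (\ref{range}), and consider the networks with $\max_iv_i\le\Delta$. As $n\to\infty$:
\begin{enumerate}
\item the smallest $\bar V$ is $(1+o(1))\Phi(1)$;
\item the smallest $V$ among balanced networks is $(1+o(1))\Phi(\ln(n/\Delta))$;
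\item the smallest $V$ is $(1+o(1))\Phi(\ell)$.
\end{enumerate}
The lower bounds hold even without the constraint $\sum_k\lambda_{jk}\le1$.
\end{theorem}

\begin{corollary}\label{cor}
Let $f\le n^{1-2\eta}$, with no constraint on the attack-free ages. The smallest $V$ over all networks is
\begin{align}
(1+o(1))\sqrt{\frac{2fn\ln(n/f)}{\ln\ln n}},
\end{align}
and the smallest $V$ over balanced networks is $(1+o(1))\sqrt{2fn\ln(n/f)}$.
\end{corollary}

Throughout, $n$ is large, and $\delta\in(0,\frac12)$ is a constant that is sent to $0$ after $n\to\infty$.

The \emph{exploration} from node $i$ is the growing set $S_t$ with $S_0=\{i\}$, in which each member $j$ adds each nonmember $k$ as its child at rate $\lambda_{kj}$. Each member also receives a \emph{mark} at rate $1/n$, which stands for a source update. Let $T$ be the time of the first mark and $K=|S_T|$. Let $H$ be the depth of the marked node, and $u$ the time between its joining and $T$. Let $\tau_F$ be the first time that $S_t$ meets $F$, and write $\tau_a$ when $F=\{a\}$. Since $S_t$ is a first-passage ball for independent exponential edge lengths, enlarging the initial set can only decrease $T$.

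For a set $S$ of regular nodes, follow backward in time the packet with the latest claimed timestamp in $S$. A transmission into $S$ from a regular node $k$ replaces $S$ by $S\cup\{k\}$. A transmission from an infected node $a$ that carries the current time replaces $S$ by $\{a\}$. From $\{a\}$, we move to the sender of the last packet that $a$ accepted. The true age is the time until this chain meets a source update. In particular, $v_i=\E T$.

The chain agrees with the exploration before $\tau_F$. In every state it ends at rate at least $1/n$, so its expected remaining time is at most $n$. At $\tau_F$ this is an equality if $p=q=1$. Hence $p=q=1$ is the worst case, all ages are at most $n$, and
\begin{align}
v_i(F)=\E[T\wedge\tau_F]+n\,\Prob_i(\tau_F<T).
\end{align}
If all attack-free ages are at most $\Delta$, then $\E(T-\tau_F)^+\le\Delta\,\Prob_i(\tau_F<T)$ by the Markov property. Therefore,
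\begin{align}\label{sandwich}
v_i+(n-\Delta)\,\Prob_i(\tau_F<T)\le v_i(F)\le v_i+n\,\Prob_i(\tau_F<T).
\end{align}

With $n$ in place of $\Delta$, (\ref{sandwich}) gives $V\ge\max_iv_i$ in every network. Corollary~\ref{cor} thus follows from Theorem~\ref{main} with $\Delta=2\sqrt{fnb}$. Indeed, $\Phi(h)=2\sqrt{fnh}\le\Delta$ for $h\le b$, so networks with $\max_iv_i>\Delta$ cannot do better.

Finally, let $m=\lceil n/(fb)\rceil$ and $B_i=\E_i[K\wedge m]$. A uniformly random $f$-set $F\not\ni i$ meets $S_T$ with conditional probability at least $1-e^{-f(K-1)/n}\ge(1-1/b)f((K\wedge m)-1)/n$. Averaging (\ref{sandwich}) over $F$ gives
\begin{align}\label{randomF}
\E_F\,v_i(F)\ge v_i+(1-o(1))f(B_i-1).
\end{align}

\section{Age Scaling in Arbitrary Networks Under Attack}

By (\ref{randomF}), each lower bound follows once we show that $B_i$ is at least about $nh/v_i$. We need this for all nodes in Case 1, and for one node in Cases 2 and 3.

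\subsection{Case 1: The Average Node}

The first mark arrives at rate $|S_t|/n$, so $\E[n/K]=\E\int_0^Tdt=v_i$. Hence $\E[n/(K\wedge m)]\le v_i+fb$, and Jensen's inequality gives $B_i\ge n/(v_i+fb)$. Averaging (\ref{randomF}) over $i$,
\begin{align}\label{avg}
\bar V\ge\min_i\Big(v_i+(1-o(1))\frac{fn}{v_i+fb}\Big)-f.
\end{align}
Since $fb=o(\Delta)$ and $fb=o(\sqrt{fn})$, this is at least $(1-o(1))\Phi(1)$. Note that (\ref{avg}) itself needs only $\max_iv_i=o(n)$. Thus, one infected node forces $\bar V=\Omega(n/\log n)$ in every network with attack-free ages $O(\log n)$.

For the upper bound, split the nodes evenly into $c=\lfloor(1-\delta)t_1\rfloor$ separate fully connected groups, with each node sending at total rate $1$. An exploration fills its group in expected time $O(b)$, so $v_i\le O(b)+(1+o(1))c\le t_1$. At most $(1+o(1))fn/c$ nodes share a group with an infected node, and their ages are at most $n$. Hence $\bar V\le t_1+(1+o(1))fn/c$, which proves part 1.

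\subsection{Comparison with a Tree}

For the remaining lower bounds we may assume $V\le\Phi(b)\le5fnb/\Delta$, since otherwise there is nothing to prove. This assumption and $\max_iv_i\le\Delta$ are in force in Lemmas~\ref{tree}--\ref{hops}. We call an event \emph{rare} if its probability is $O(n^{-c})$ for some $c=c(\eta)>0$.

Put $\varepsilon=6fb/\Delta\le6bn^{-\eta}$. From (\ref{sandwich}), (\ref{randomF}) and Markov's inequality,
\begin{align}\label{small}
\Prob_i(\tau_a<T)\le\varepsilon\quad(a\ne i),\qquad B_i\le\frac{6nb}{\Delta},\qquad\Prob_i(K>m)\le b\varepsilon.
\end{align}
Moreover, for every $x>0$ and every stopping time $\sigma$,
\begin{align}
\Prob_i(u\le x)&\le xB_i/n+b\varepsilon,\label{lastgap}\\
\Prob_i(\sigma<T\le\sigma+x)&\le xB_i/n+b\varepsilon.\label{window}
\end{align}
For (\ref{lastgap}), each of the first $m$ nodes that join before $T$ is marked within time $x$ of joining with conditional probability at most $x/n$. For (\ref{window}), the marking rate is at most $(K\wedge m)/n$ as long as $t\le T$ and $|S_t|\le m$.

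Taking $\sigma=0$ and $x=\Delta/b^2$ in (\ref{window}), and using (\ref{small}), we get $\E[T\wedge\tau_a]\ge\Delta/(2b^2)$. Since $\lambda_{ai}\E[T\wedge\tau_a]\le\Prob_i(\tau_a<T)$, it follows that
\begin{align}\label{rates}
v_i\ge\frac{\Delta}{2b^2},\qquad\lambda_{ai}\le w:=\frac{2\varepsilon b^2}{\Delta}\le1.
\end{align}
From any state, a mark appears within time $2\Delta$ with probability at least $\frac12$. Hence $T>\bar t:=2\lceil b\rceil\Delta$ is rare. Note that $\bar t\le n$ and $w\bar t=O(\varepsilon b^3)$.

We now define a finite tree $\mathcal T_i$. Its vertices, called \emph{particles}, are the self-avoiding paths $(i_0,\dots,i_h)$ with $i_0=i$. Such a particle has \emph{type} $i_h$ and depth $h$. The root is born at time $0$. A child of type $k$ is born an exponential time of rate $\lambda_{kj}$ after its parent of type $j$. Each particle is marked an exponential time of rate $1/n$ after its birth. All these times are independent.

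Let $\hat T$ be the time of the first mark in $\mathcal T_i$, and $\hat K$ the number of particles born before it. The \emph{spine} is the ancestral line of the marked particle, and $\hat u$ is the time from that particle's birth to $\hat T$. Each particle gives birth at rate at most $n$ and is marked at rate $1/n$, so $\E\hat K\le1+n^2$.

The root is \emph{alive}. Any other particle is alive if its parent is alive and no alive particle of its type was born earlier. By memorylessness, the types of the alive particles evolve as the exploration, and we identify the two. Then $\hat T\le T$. If the spine is alive, then $T=\hat T$, $u=\hat u$, and $H$ is the depth of the spine. Also, (\ref{window}) holds for stopping times of the tree, by the same proof.

Fix a particle $\pi=(i_0,\dots,i_h)$. Deleting the edges of its ancestral line splits $\mathcal T_i$ into independent \emph{side trees}, rooted at its ancestors of depth $\alpha=0,\dots,h$. Let $Q_\alpha(s)$ be the probability that side tree $\alpha$ has no mark within time $s$ of the birth of its root. The event that these ancestors are born at $0=s_0<s_1<\dots<s_h<t$ and that $\hat T>t$ has density
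\begin{align}
D_\pi(\mathbf s;t)=\prod_{\alpha=1}^h\lambda_{i_\alpha i_{\alpha-1}}e^{-\lambda_{i_\alpha i_{\alpha-1}}(s_\alpha-s_{\alpha-1})}\prod_{\alpha=0}^hQ_\alpha(t-s_\alpha).
\end{align}
The density for the spine to be $\pi$, with these birth times and $\hat T=t$, is $D_\pi/n$. Postponing births can only increase the factors $Q_\alpha$. Hence, for ordered times below $t\le\bar t$,
\begin{align}\label{delay}
D_\pi(\mathbf s;t)\le e^{w\bar t}D_\pi(\mathbf s';t)\qquad\text{whenever }s_\alpha\le s'_\alpha\text{ for all }\alpha.
\end{align}

\begin{lemma}\label{tree}
Outside a rare event, the spine is alive, and all particles born before $\hat T$ have depth at most $d=\lceil b^3\rceil$.
\end{lemma}

\begin{IEEEproof}
\emph{Step 1: depth.} Let $\gamma=n^{-2}/2$ and $k=\lceil10b\rceil$. Take a multiple $t\le\bar t$ of $\gamma$ and a number $x=2^j\gamma<t$ with integer $j\ge0$. Put $I=((t-2x)^+,t-x]$. Let $Z$ count the particles born in $I$ whose ancestral line has exactly $k$ births in $I$, including their own.

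Double the distance of these $k$ birth times from the left end of $I$. This map is injective, has Jacobian $2^k$, postpones births and keeps them at most $t$. By (\ref{delay}),
\begin{align}
\E[Z;\hat T>t]\le e^{w\bar t}2^{-k}\,\E\hat K=O(n^{-4.9}).
\end{align}
There are $O(n^3b)$ pairs $(t,x)$. So, outside a rare event, $\hat T\le\bar t$ and $Z=0$ for all pairs with $t<\hat T$.

Take the largest such $t$. Its $O(b)$ intervals cover $(0,t-\gamma]$, and each contains fewer than $k$ births of any ancestral line. Thus every particle born before $\hat T-n^{-2}$ has depth at most $d$. This includes the marked particle outside a further rare event, because $\Prob(\hat u\le n^{-2})\le n^{-3}\E\hat K$, as in (\ref{lastgap}).

\emph{Step 2: one side tree.} Fix $\pi$, its birth times, a time $t$, an index $\alpha<h$, and all side trees other than $\alpha$. Put $W=\{i_0,\dots,i_h\}\setminus\{i_\alpha\}$. Let $\mathcal A_\alpha$ be the event that, before time $t$, side tree $\alpha$ has no mark and contains an alive particle with type in $W$. We claim that $\Prob(\mathcal A_\alpha)\le h\varepsilon$.

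To see this, we build an exploration $S'$ from $i_\alpha$ inside the side tree. Each type in $S'$ has one representative particle, starting with the root of the side tree. Suppose a representative has a child of type $k$. If $k\notin S'$, we add $k$ with this child as its representative. If $k\in S'$ and the child is alive, the child replaces the representative of $k$. If a representative of type $j$ lacks a child of some type $k\in W$ in the side tree, it adds $k$ by an auxiliary clock of rate $\lambda_{kj}$. We stop when $S'$ meets $W$ or a current representative is marked.

These choices depend only on the past and on the fixed data. The ancestors of a representative have types in $W\cup S'$, and its children born so far have types in $S'$. So a representative of type $j$ adds each $k\notin S'$ at rate $\lambda_{kj}$, and $S'$ has the law of the stopped exploration from $i_\alpha$. By induction on birth times, every alive particle of the side tree is a representative from its birth until we stop. Hence, on $\mathcal A_\alpha$, the set $S'$ meets $W$ before it is marked. The claim follows from (\ref{small}).

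\emph{Step 3: the spine.} Suppose the spine is not alive. Its first particle that is not alive was preceded by an alive particle of the same type. That particle lies in a side tree $\alpha<h$, so $\mathcal A_\alpha$ occurs. Given the spine, its birth times and $\hat T=t$, the side trees are independent, and side tree $\alpha<h$ is conditioned to have no mark before $t$. So the spine fails to be alive with conditional probability at most
\begin{align}\label{ghost}
\sum_{\alpha<h}\frac{h\varepsilon}{Q_\alpha(t-s_\alpha)}.
\end{align}

It remains to control the denominators. For a particle $\xi$, let $T_\xi$ be the time from its birth to the first mark in its whole subtree, and let $G_\xi$ be the survival function of $T_\xi$. Then $G_\xi(T_\xi)$ is uniform on $(0,1)$. The particle $\xi$ is on the spine exactly when $T_\xi$ is smaller than a variable independent of $T_\xi$. Hence
\begin{align}
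\Prob\big(\xi\text{ on the spine},\ G_\xi(T_\xi)\le\sqrt\varepsilon\big)\le\sqrt\varepsilon\,\Prob(\xi\text{ on the spine}).
\end{align}
If $\xi$ is the spine particle of depth $\alpha$, then $Q_\alpha(\hat T-s_\alpha)\ge G_\xi(T_\xi)$. Summing over $\xi$ of depth below $d$ and using (\ref{ghost}), the probability that the spine has depth at most $d$ and is not alive is at most $(d+d^2)\sqrt\varepsilon$. With Step 1, this proves the first assertion.

Finally, let $\nu$ be the first birth time at depth above $d$. Outside a rare event, $\nu<\hat T$ implies $\nu<T\le\nu+n^{-2}$, by Step 1 and the first assertion. This is rare by (\ref{window}).
\end{IEEEproof}

\subsection{Case 2: The Worst Node of a Balanced Network}

Let $\mu$ be the common receiving rate. The exploration is dominated by a Yule process of rate $\mu$, in which each particle gives birth at rate $\mu$. The probability $Q(t)$ that this process has no mark by time $t$ satisfies $Q'=-Q(1/n+\mu-\mu Q)$. Therefore,
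\begin{align}
v_i\ge\int_0^\infty Q(t)\,dt=\frac{\ln(1+n\mu)}{\mu}.
\end{align}
The right side decreases in $\mu$ and exceeds $\Delta$ at $\mu=1/\Delta$. So $\mu\ge1/\Delta$, and then $\mu\ge\ln(n/\Delta)/v_i$.

When $\mathcal T_i$ has $N$ born particles, all of depth at most $d$, its total birth rate is at least $N(\mu-(d+1)w)=(1-o(1))N\mu$. Its marking rate is $N/n$. By Lemma~\ref{tree}, outside a rare event $\hat K$ is at least a geometric variable $G$ of mean $(1-o(1))n\mu$.

The marked particle is uniform among the $\hat K$ particles, so by Lemma~\ref{tree} the expected fraction of them that are not alive is $o(1)$. With (\ref{small}), this gives $K\wedge m\ge(1-o(1))G$ with probability $1-o(1)$. As $\E G^2\le2(\E G)^2$, we obtain
\begin{align}
B_i\ge(1-o(1))n\mu\ge(1-o(1))\frac{n\ln(n/\Delta)}{v_i}.
\end{align}
Now (\ref{randomF}) gives the lower bound in part 2.

For the upper bound, let $h=\ln(n/\Delta)$, $\mu=(1+\delta)h/t_h=o(1)$ and $\lambda_{jk}=\mu/(n-1)$. An exploration of size $k$ grows at rate $\mu k(n-k)/(n-1)$. It reaches size $\lceil n\mu\rceil$ in expected time $(1+o(1))h/\mu$, and is then marked in expected time at most $1/\mu$. So $v_i\le t_h$. It meets $F$ at rate $\mu kf/(n-1)$ and is marked at rate $k/n$, so $\Prob_i(\tau_F<T)\le(1+o(1))f\mu$. By (\ref{sandwich}), $V\le(1+\delta+o(1))\Phi(h)$, which proves part 2.

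\subsection{Case 3: The Worst Node of an Arbitrary Network}

Let $h_0=(1-\delta)\ell$. We first show that many hops force a large exploration, and then that some node needs many hops.

\begin{lemma}\label{size}
If $\Prob_i(H\ge h_0)\ge1-\delta$, then $B_i\ge(1-o(1))(1-\delta)^2nh_0/v_i$.
\end{lemma}

\begin{IEEEproof}
Let $x=\Delta/b^4$. Condition on a spine $\pi$ of depth $h$ and on $\hat T=t\in(x,\bar t\,]$. The birth times have density proportional to $D_\pi$. Multiplying them by $t/(t-x)$ maps the region $\{\hat u>x\}$ onto the whole simplex of birth times. By (\ref{delay}),
\begin{align}
\Prob(\hat u>x\mid\pi,t)\le e^{w\bar t}(1-x/t)^h\le e^{w\bar t}e^{-xh/t}.
\end{align}
The final bound also holds for $t\le x$, where the probability is $0$. Using Lemma~\ref{tree}, the inequality $1-e^{-y}\ge y/(1+y)$ and the Cauchy--Schwarz inequality,
\begin{align}
\Prob_i(u\le x)+O(n^{-c})\ge\E\Big[\frac{xh_0}{T+xh_0};H\ge h_0\Big]\ge\frac{(1-\delta)^2xh_0}{v_i+xh_0}.
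\end{align}
By (\ref{rates}), $xh_0=o(v_i)$. The right side is $\Omega(b^{-4})$, so it dominates the error terms here and in (\ref{lastgap}). The lemma follows from (\ref{lastgap}).
\end{IEEEproof}

\begin{lemma}\label{hops}
For all large $n$, some node $i$ has $\Prob_i(H\ge h_0)\ge1-\delta$.
\end{lemma}

\begin{IEEEproof}
Suppose that $\Prob_j(H<h_0)>\delta$ for every $j$. Fix at most $d$ nodes other than $j$. With probability at least $\delta-\delta/4-d\varepsilon\ge\delta/2$, we have $H<h_0$ and $T\le4\Delta/\delta$, and $S_T$ avoids the fixed nodes.

The subtree of a particle of type $j$ is a copy of the part of $\mathcal T_j$ that avoids the types of its proper ancestors. So every particle of depth at most $d$ has, with probability at least $\delta/2$, a mark fewer than $h_0$ generations below it within time $4\Delta/\delta$ of its birth.

We next speed this event up. Let $\kappa=\delta/(4b\ln b)$. For any rate $r$, we have $re^{-ry}\ge\kappa\cdot(r/\kappa)e^{-ry/\kappa}$. We can therefore couple the subtree with a copy of itself so that each exponential time equals $\kappa$ times its copy on an event of probability $\kappa$. These events are independent of each other and of the copy. A successful line in the copy uses at most $h_0+1$ exponential times. Hence the subtree has a mark within time $s=\Delta/(b\ln b)$ with probability at least
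\begin{align}\label{quick}
\tfrac{\delta}{2}\kappa^{h_0+1}=(n/\Delta)^{-1+\delta+o(1)}.
\end{align}

Fix any root $i$. Let $N=\lceil(n/\Delta)^{1-\delta/2}\rceil$, and let $\sigma$ be the birth time of the $N$th particle, or $\infty$ if there is none. Then $\Prob(\hat T\le\sigma)\le\Prob(\hat T>\bar t)+N\bar t/n=o(1)$. By Lemma~\ref{tree}, with probability $1-o(1)$ all $N$ particles have depth at most $d$. In that case at least $N/(d+1)$ of them have no child yet.

The subtrees of these particles are disjoint and, by memorylessness, start afresh at $\sigma$. The product of $N/(d+1)$ and (\ref{quick}) tends to infinity, so one of these subtrees is marked by $\sigma+s$ with probability $1-o(1)$. By Lemma~\ref{tree}, $\Prob_i(\sigma<T\le\sigma+s)\to1$. However, (\ref{small}) and (\ref{window}) bound this probability by $6/\ln b+b\varepsilon\to0$, a contradiction.
\end{IEEEproof}

Applying Lemma~\ref{size} and (\ref{randomF}) to the node of Lemma~\ref{hops},
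\begin{align}
V\ge v_i+(1-o(1))(1-\delta)^3\frac{fn\ell}{v_i}\ge(1-o(1))(1-\delta)^3\Phi(\ell).
\end{align}
This is the lower bound in part 3.

\section{A Network with Collectors and a Delay Line}

We now construct a network that attains part 3. Set
\begin{align}
L&=\lceil(1+\delta)\ell\rceil,& z&=t_\ell/(1+\delta),& g&=(1+\delta)L/z,\\
\beta&=\lceil(\ln b)^2\rceil,& J&=\beta^3+\beta^2,& \rho&=g^2nb^3e^{-\beta}.
\end{align}
Also let $k_0=\lceil\ln b\rceil$, $y=\beta/g$ and $\theta=n^{-\eta/4}$. We will use that
\begin{align}
J=o(L),\qquad e^{L}=n^{o(1)},\qquad b=e^{o(\beta)},\qquad g\le n^{-\eta+o(1)},\qquad gn=(n/\Delta)^{1+o(1)}\ge n^{\eta-o(1)}.
\end{align}

Partition the nodes into pools $P_0,\dots,P_{L+J}$. For $k\le L$, let $|P_k|=\lceil\min\{n/b^2,\,n^{(k+1)\eta/2}/g\}\rceil$. The nodes of $P_0$ are the \emph{collectors}, and $P_1,\dots,P_L$ form the \emph{delay line}. The remaining $(1-o(1))n$ nodes are split evenly among the last $J$ pools, which form the \emph{core}. There are two kinds of links.
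\begin{itemize}
\item Each node of $P_{k-1}$ sends to each node of $P_k$ at rate $r_k/|P_{k-1}|$. Here $r_k=\max\{k,k_0\}/z$ for $1\le k\le L$, and $r_k=g$ for $k>L$. Thus $k/z\le r_k\le g$ for all $k$.
\item For each of the last $\beta^3$ pools $P_k$, each node of $P_k$ sends to each collector at rate $\rho/(\beta^3|P_k|)$.
\end{itemize}
Every node sends at total rate $O(gn^{\eta/2})=o(1)$, so the rate constraint holds.

We claim that, uniformly over $i$ and $k$,
\begin{align}\label{goal}
v_i\le(1+o(1))z,\qquad\E_i|S_T\cap P_k|\le(1+o(1))\,g|P_k|.
\end{align}
By symmetry within pools, (\ref{goal}) gives $\Prob_i(\tau_a<T)\le(1+o(1))g$ for all $a\ne i$. Then $v_i\le t_\ell\le\Delta$, and (\ref{sandwich}) with a union bound over $F$ gives
\begin{align}
V\le t_\ell+(1+o(1))fng\le(1+o(1))(1+\delta)^3\Phi(\ell),
\end{align}
which proves part 3. It remains to prove (\ref{goal}).

We embed the exploration in a new branching process. A particle in $P_k$, $k\ge1$, has children in $P_{k-1}$ at rate $r_k$. A collector has children, called \emph{seeds}, at rate $\rho$, each in a pool chosen uniformly from the last $\beta^3$. Particles are marked at rate $1/n$.

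Each newborn gets an independent uniform label in $[0,1]$. It is alive if its parent is alive and its label exceeds the explored fraction of its pool. In that case it becomes a uniformly chosen unexplored node of the pool. The alive particles form the exploration.

The \emph{thinned process} deletes each newborn with label at most $\theta$, along with its descendants. It is a branching process with all birth rates multiplied by $1-\theta$. Its particles are alive as long as the pools they use have explored fraction at most $\theta$. Both processes can be restarted from the alive particles at any stopping time.

We call an event \emph{negligible} if its probability is $O(n^{-C})$ for every $C$. Recall that a Yule process of rate $g$ has, at time $t$, a geometric size of mean $e^{gt}$. It exceeds $b^2e^{gt}$ only on a negligible event.

\subsection{Reaching a Collector}

Let $\sigma$ be the first time that the exploration, continued past any marks, contains a collector. Put
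\begin{align}
M_k(s)=\frac{r_1\cdots r_k\,s^k}{k!},\qquad M_0(s)=1,\qquad Y_t(s)=\sum_k|S_t\cap P_k|\,M_k(s).
\end{align}
Since $M_k'=r_kM_{k-1}$, the quantity $Y_t(s)$ is the expected number of collectors after time $s$ in the branching process started from $S_t$, when seeds are ignored.

\begin{lemma}\label{phase}
There is an event $\mathcal G$, determined at time $\sigma$ and with negligible complement, on which $|S_\sigma|\le N_0:=2b^6e^{2J+2L}=n^{o(1)}$. Moreover,
\begin{align}
\E[Y_\sigma(y);\mathcal G]\le e^{(1-\delta/2)\beta},\qquad\E[\sigma;\mathcal G]\le(1+o(1))z.
\end{align}
\end{lemma}

\begin{IEEEproof}
Let $z_0=ze^{-J/L}=(1-o(1))z$. For $k\le L$ we have $1\le M_k(z)\le e^{k_0}\le3b$. Each further factor $r_kz/k$ with $k>L$ lies in $[1,2]$. Hence
\begin{align}\label{M}
e^{-2J}\le M_k(z_0)\le3b\qquad(0\le k\le L+J).
\end{align}
Let $e^{-\Lambda_k(s)}$ be the probability that the thinned process from one particle in $P_k$ has no collector by time $s$. Children arrive as a Poisson process, so $\Lambda_1'=(1-\theta)r_1$ and, for $k\ge2$,
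\begin{align}\label{ode}
\Lambda_k'=(1-\theta)r_k\big(1-e^{-\Lambda_{k-1}}\big)\ge(1-\theta)r_k\frac{\Lambda_{k-1}}{1+\Lambda_{k-1}}.
\end{align}
By induction, $\Lambda_k(s)\ge(1-\theta)^kM_k(s)/(3bk)$ for $s\le z_0$. Indeed, by (\ref{M}) the bound for $k-1$ is at most $1/(k-1)$, so the denominator in (\ref{ode}) costs at most a factor $k/(k-1)$. As $L+J=o(b)$, we get $\Lambda_k(z_0)\ge M_k(z_0)/b^2$.

Let $\sigma_1$ be the smaller of $\sigma$ and the first time that $Y_t(z_0)\ge b^4$. By (\ref{M}), $Y_{\sigma_1}(z_0)\le2b^4$ and $|S_{\sigma_1}|\le2b^4e^{2J}$. Before $\sigma$, all birth rates are at most $g$, and $gz_0\le2L$. So, outside a negligible event, the size stays at most $N_0$ until $\sigma\wedge(\sigma_1+z_0)$. All explored fractions are then at most $\theta$, since every pool has at least $n^{\eta/2}$ nodes.

If $\sigma_1<\sigma$, the thinned process restarted at $\sigma_1$ fails to produce a collector within time $z_0$ with probability at most $e^{-b^2}$. Hence $\mathcal G=\{\sigma\le\sigma_1+z_0,\ |S_\sigma|\le N_0\}$ has negligible complement.

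Since $M_k'=r_kM_{k-1}$, the process $Y_t(\sigma_1+z_0+y-t)$ is a supermartingale from $\sigma_1$ to $\sigma\wedge(\sigma_1+z_0)$. Therefore,
\begin{align}
\E[Y_\sigma(y);\mathcal G]\le\E Y_{\sigma_1}(z_0+y)\le2b^4(1+y/z_0)^{L+J}\le e^{(1+o(1))\beta/(1+\delta)}\le e^{(1-\delta/2)\beta}.
\end{align}

Finally, let $i\in P_k$ with $k\ge1$, since $\sigma=0$ for $k=0$. On $\mathcal G$, the time $\sigma$ is at most the time $\sigma^-$ of the first collector in the thinned process started at time $0$. If $k<k_0$, following first children gives $\E\sigma^-\le z/(1-\theta)$.

For $k\ge k_0$, let $\zeta=k_0^{-1/2}$ and $z_1=(1+\zeta)z/(1-\theta)$. Since $(1-\theta)r_j\ge(1+\zeta)j/z_1$, induction in (\ref{ode}) gives $\Lambda_j'(s)\ge\zeta js^{j-1}/z_1^j$ for all $j\ge1$ and $s\le z_1$. As $\Lambda_k'$ is nondecreasing, it is at least $\zeta k/z_1$ after time $z_1$. Hence $\E\sigma^-\le z_1+z_1/(\zeta k)=(1+o(1))z$.
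\end{IEEEproof}

\subsection{From a Collector to the Source}

We now work on $\mathcal G$, and restrict all expectations to it. Restart the branching process from $S_\sigma$ and run it for time $y$. Call a seed \emph{primary} if no earlier seed is its ancestor. The \emph{family} of a primary seed consists of the seed and its first $\beta^2$ generations of descendants. Families lie in the core, so each is a Yule process of rate $g$ cut off after $\beta^2$ generations.

\emph{Step 1: a mark arrives in time.} In time $1/g$, the collector in $S_\sigma$ has a Poisson number of thinned seeds, of mean $(1-\theta)\rho/g\ge n^{\eta/2}$. After a further time $(\beta-2)/g$, each has a thinned family of size at least $e^{\beta-4}$ with probability at least $\frac13$, independently. This is because a geometric variable is at least half its mean with probability at least $\frac12$, and the cutoff matters with probability $o(1)$.

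Outside a negligible event, there are thus at least $e^{\beta-4}\rho/(4g)=\Omega(gnb^3)$ thinned particles by time $\sigma+y-1/g$. Either they are all alive, or some core pool has explored fraction above $\theta$, which also gives $\Omega(gnb^3)$ alive particles. The remaining time $1/g$ passes without a mark on them with probability $e^{-\Omega(b^3)}$.

So $T\le\sigma+y$ outside a negligible event. Since $y=o(z)$ and $\E T^2\le2n^2$, Lemma~\ref{phase} gives the first part of (\ref{goal}).

\emph{Step 2: particles outside the families.} By Lemma~\ref{phase}, the expected number $A$ of primary seeds satisfies
\begin{align}\label{A}
A\le e^{(1-\delta/2)\beta}\rho y\le gn\,e^{-\delta\beta/3}=o(gn/b^2).
\end{align}
Not counting later seeds and their descendants, a seed has on average at most $\beta^j/j!$ descendants in generation $j$ within time $y$. The expected number of these in the pools with $k<2/\eta$ is at most
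\begin{align}\label{psi}
\psi=\sum_{j\ge L-2/\eta}\frac{\beta^j}{j!}=e^{-(1+o(1))L\ln L}=(n/\Delta)^{-1-\delta+o(1)}.
\end{align}
This is where the length of the delay line is used. Each collector has on average at most $\rho y\le gn$ seeds. So each seed leads on average to at most $\psi gn\le n^{-\delta\eta/2}$ seeds in the next round, and the expected number of nonprimary seeds is at most $2\psi gnA$.

Consequently, the expected number of seeds and descendants of seeds outside the families is at most
\begin{align}
A\sum_{j>\beta^2}\frac{\beta^j}{j!}+2\psi gnA\,e^\beta\le A.
\end{align}
On average at most $2A\psi\le1$ of them lie in the pools with $k<2/\eta$. The particles that neither are seeds nor descend from seeds, including $S_\sigma$, number at most $N_0e^\beta=n^{o(1)}$ on average. Now $g|P_k|\ge n^{\eta/2}$ for all $k$, and $|P_k|\ge n/b^2$ for $k\ge2/\eta$. Hence every pool $P_k$ contains on average $o(g|P_k|)$ particles outside the families.

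\emph{Step 3: particles in the families.} Let $T'$ be the time, measured from $\sigma$, of the first mark on a family particle. Family particles have children in their family at rate at most $g$, and are marked at rate $1/n$. So the expected number born by $T'\wedge y$ is at most $A+gn$.

The birth and mark times in the families are independent of the pools chosen for the primary seeds. Given these times, each family particle lies in any one pool with probability at most $\beta^{-3}$. Thus each core pool $P_k$ contains on average at most
\begin{align}\label{mainterm}
(A+gn)/\beta^3=(1+o(1))\,g|P_k|
\end{align}
family particles born by $T'\wedge y$.

Let $\mathcal E$ be the event that $T'\le y$ and the marked particle is not alive. Outside $\mathcal E$ and a negligible event, $T\le\sigma+(T'\wedge y)$. We bound the probability of $\mathcal E$ in two parts.

First, the families contain on average at most $Ae^\beta$ particles by time $y$. With Step 2, each pool contains on average at most $g|P_k|n^{o(1)}$ particles. So some explored fraction exceeds $\theta$ with probability at most $gn^{o(1)}/\theta\le n^{-\eta/2}$.

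Second, if no explored fraction exceeds $\theta$, then $\mathcal E$ requires a mark on a family particle deleted by the thinning. A family particle has fewer than $b$ births in its ancestry after $\sigma$. So the expected number of such marks is at most $b\theta\cdot Ae^\beta\cdot y/n\le\theta n^{o(1)}$. Altogether, $\Prob(\mathcal E)\le n^{-\eta/5}$.

Outside a negligible event, the families contain at most $gn\cdot n^{o(1)}$ particles by time $y$. Indeed, at most $N_0b^2e^\beta$ collectors produce primary seeds. Each produces at most $gn$ seeds, since $\rho y=o(gn)$, and each family has at most $b^2e^\beta$ members. So the family particles on $\mathcal E$ contribute $o(gn/\beta^3)$ to $\E|S_T\cap P_k|$.

Negligible events contribute $o(1)$, since $|S_T|\le n$. Adding these contributions to (\ref{mainterm}) and Step 2 gives the second part of (\ref{goal}). This completes the proof of Theorem~\ref{main}.

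\section{Conclusion}

We determined how far the choice of topology and gossip rates can protect a network against oblivious timestomping when the source updates all nodes at the same rate. In the range (\ref{range}), the best age under attack is $(1+o(1))\min_{0<t\le\Delta}(t+fnh/t)$. The factor $h$ is $1$ for the average node, $\ln(n/\Delta)$ for the worst node of a balanced network, and $\ln(n/\Delta)/\ln\ln n$ for the worst node in general. With one infected node, the linear age found in \cite{source} can therefore be reduced to $(1+o(1))\sqrt{2n\ln n/\ln\ln n}$ at every regular node, and no further. The results are asymptotic, and we make no claim that the delay line improves on the slowed-down fully connected network at practical sizes.

\end{document}
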